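# The Polymatroid Steiner Problem: Ratio $O(\log k+\log^2 k/\log b)$ in Randomized Time $n^{O(b)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Polymatroid Steiner Problem we are given an undirected graph with $n$ vertices and nonnegative edge costs, together with a value oracle for an integer polymatroid of rank $k$ on the vertices. We look for a cheapest tree whose vertices have rank $k$. Calinescu and Zelikovsky obtained the approximation ratio $O(\log^{2+\epsilon}n\log k)$. Belgi and Nutov recently lowered it to $O(\log s\log k)$, where $s\le\min\{n,k\}$ is the number of vertices of an optimal tree needed to reach rank $k$.

For every integer $b\ge2$ we give a randomized algorithm with running time $n^{O(b)}$ and ratio $O((1+\log s/\log b)\log k)$, where the hidden constants are absolute. Thus the coefficient of $\log s\log k$ can be made arbitrarily small in polynomial time, and ratio $o(\log^2k)$ needs only an exponent that grows arbitrarily slowly with $k$. The ratio $O(\log^2k/\log\log k)$, which matches the known conditional lower bound, is reached in time $n^{O(\log^\epsilon k)}$ in place of $n^{O(\log^{1+\epsilon}k)}$, for any fixed $\epsilon>0$. We do not obtain ratio $o(\log^2k)$ in polynomial time.

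**Keywords:** Steiner trees, polymatroid, submodular cover, approximation algorithms

## 1 Introduction

Suppose that every sensor in a network can watch one target, chosen among those it sees. We want to switch on sensors that watch all the targets and to connect them cheaply. The number of targets that a set of sensors can watch simultaneously is a matroid rank function. This application led Calinescu and Zelikovsky [3] to the following problem.

**Polymatroid Steiner problem (PSP).** The input is a connected undirected graph $G=(V,E,c)$ with nonnegative rational edge costs, and a value oracle for a non-decreasing submodular function $r:2^V\to\{0,1,\dots\}$ with $r(\emptyset)=0$. Find a cheapest tree $T$ in $G$ with $r(V(T))=r(V)$.

We write $n=|V|\ge2$ and $k=r(V)\ge1$, and denote the optimal cost by OPT. Let $s$ be the least size of a vertex set of rank $k$ contained in an optimal tree. Scanning the tree and keeping only the vertices that raise the rank shows that $s\le\min\{n,k\}$. Logarithms are binary unless a base is shown. Running times count oracle calls and omit a factor polynomial in the bit lengths of the costs and of $k$.

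If $r(A)$ is the number of given groups that $A$ meets, PSP is the group Steiner tree problem, so it inherits two lower bounds. Halperin and Krauthgamer [10] rule out ratio $\log^{2-\epsilon}k$ unless NP has quasi-polynomial Las Vegas algorithms. Grandoni, Laekhanukit and Li [8] rule out ratio $o(\log^2k/\log\log k)$ even in quasi-polynomial time, assuming the Projection Games Conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\alpha>0}\mathrm{ZPTIME}(2^{n^\alpha})$.

The main theorem of [3] gives ratio $O(\log^{2+\epsilon}n\log k/(\epsilon\log\log n))$ in polynomial time, using tree embeddings and the algorithm of Chekuri, Even and Kortsarz [4]. For group Steiner trees, Chen and Zhu [6] saved almost a logarithmic factor, and Hajiaghayi and Yun [9] reached $O(\log n\log k)$. The best polynomial-time ratio for PSP is $O(\log s\log k)$, and hence $O(\log^2k)$. It is due to Belgi and Nutov [1, Corollary 10], and their algorithm is deterministic.

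Smaller ratios have required much more time. The recursive greedy algorithm of Chekuri and Pál [5], run with arity $b$, saves a factor $\log b$ in the ratio. However, it guesses about $b$ vertices on each of $\log_b s$ levels, which puts $b\log_b s$ in the exponent of $n$. In this way one gets ratio $O(\log^2k/\log\log k)$ in time $n^{O(\log^{1+\epsilon}k)}$; see Ghuge and Nagarajan [7], who also handle directed graphs.

We remove the number of levels from the exponent. For every integer $b\ge2$, our randomized algorithm runs in time $n^{O(b)}$ and, with high probability, achieves ratio

$$160\,\lceil\log_b 2s\rceil\,(1+\ln k).$$

For fixed $b$ the time is polynomial, and the gain over [1] is an arbitrarily large constant factor in the leading term. The order of the ratio improves as soon as $b$ grows, and it meets the lower bound of [8] at $b=\log^\epsilon k$. For group Steiner trees with $k=n^{\omega(1)}$ explicitly listed groups, the order improves already in polynomial time. We have not tried to optimize the constants, which are large.

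We work in the framework of [1], which builds on the history exchanges of [9]. Walks are grown one vertex at a time. To keep their number small, a walk may be exchanged for another one with the same endpoint. The loss in the ratio is proportional to the number of positions rewritten per step. The reduction in Section 3, including its residual function, is adapted from [1, Section 3].

Our contribution is the search of Section 2, which rewrites an expected $O(\lceil\log_bN\rceil)$ positions per step in a walk of $N$ steps. For $b=2$ it is a randomized analogue of the $O(\log N)$ bound of [1, Lemma 6], and we claim no improvement in that case. The search merges walks on $\lceil\log_bN\rceil$ time scales, somewhat like the logarithmic method of Bentley and Saxe [2]. A merge is ineffective when the endpoint of a walk reveals much about the part being merged. But the endpoint has only $O(\log n)$ bits to share among all the scales, so a merge on a random scale is effective on average. Lemma 1 makes this precise. It resembles the strong functional representation lemma [11] combined with the chain rule for information, but its proof is direct.

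Section 2 describes and analyzes the search. Section 3 applies it to PSP.

## 2 The Search Problem

Let $\Sigma$ be a finite alphabet, and let $N\ge2$, $b\ge2$ and $m>|\Sigma|$ be integers. Some words over $\Sigma$ of length at most $N$ are *legal*, including the empty word. Every legal word has a *key*, and there are at most $m$ different keys.

A *string* consists of letters of $\Sigma$ and blanks, written $*$. It is legal if erasing its blanks leaves a legal word, and it then has the key of that word.

We grow a set of legal strings for $N$ rounds. A string may be replaced by another string with the same key. We want to store few strings, to rewrite few positions, and to let each string try all its legal extensions in most rounds. We use the parameters

$$D=\lceil\log_bN\rceil,\qquad \mu=\lceil\log m\rceil,\qquad \beta=\frac{32b}{32b+1},$$

$$K=6D+3\mu+3(D+1)\lceil\log(32b+1)\rceil,\qquad L=64\,bK.$$

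### 2.1 The Algorithm

After round $t$ the algorithm holds *markers* $t=\tau_0\ge\tau_1\ge\dots\ge\tau_D\ge0$ and a set of *records*. A record is a pair $\omega=(w,p)$. Here $w$ is a legal string of length $t$, and the *profile* $p$ is a vector of integers $p_0\ge p_1\ge\dots\ge p_D\ge0$.

The *$j$-prefix* of $\omega$ consists of the first $\tau_j$ symbols of $w$. One should think of $p_j$ as the number of bits in a name for this prefix. The *type* of $\omega$ is the pair $(\mathrm{key}(w),p)$.

For a $j$-prefix $x$, let $Z_j(x)$ be the set of types of the records whose $j$-prefix is $x$. If $j\ge1$, the $(j-1)$-prefixes of these records are the *children* of $x$. Every $(j-1)$-prefix is a child of exactly one $j$-prefix, and the sets $Z_{j-1}(y)$ of the children $y$ of $x$ have union $Z_j(x)$.

**Lists.** For each $j$-prefix $x$ we define positive weights $a_{j,x}$ on $Z_j(x)$, working down from $j=D$. If the type $z$ has profile $p$, put $a_{D,x}(z)=\beta^{p_0}$.

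Let $j\ge1$ and suppose that $a_{j,x}$ is known. Build a *list* of children of $x$ greedily. At each step take a child $y$ for which $Z_{j-1}(y)$ contains the largest $a_{j,x}$-weight of uncovered types, and stop when $Z_j(x)$ is covered. Let $i_{j,x}(z)\ge1$ be the step at which $z$ is covered. For each child $y$ of $x$, listed or not, and each $z\in Z_{j-1}(y)$, put

$$\ell_{j,x}(z)=\lfloor\log_4 i_{j,x}(z)\rfloor,\qquad a_{j-1,y}(z)=2^{\ell_{j,x}(z)}\,a_{j,x}(z).$$

Thus a type that is covered late on one level gets priority on the following levels.

**Prices and substitutes.** Let $1\le j\le D$, and let $\omega$ have type $z$ and $j$-prefix $x$. The *price* of $\omega$ on level $j$ is

$$\lambda_j(\omega)=3\,\ell_{j,x}(z)+3.$$

The *$j$-substitute* of $\omega$ is a record of type $z$ whose $(j-1)$-prefix is entry number $i_{j,x}(z)$ in the list of $x$. Such a record exists because this entry covers $z$. It has the same key, profile and $j$-prefix as $\omega$. All ties are broken by a fixed rule. The algorithm appears in Figure 1.

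> **Input:** $N$, $b$, $m$, and procedures for legality and keys
> **Output:** A set of legal strings of length $N$
>
> **0.** Start with one record, consisting of the empty string and the zero profile. Set all markers to $0$.
>
> **1.** For $t=1,\dots,N$:
>
> - **1.1** (*Extension.*) Replace each record $(w,p)$ by $(w*,p')$, where $p'=(p_0+\mu,p_1,\dots,p_D)$. If $p_0\le L$, also add $(wa,p')$ for every $a\in\Sigma$ such that $wa$ is legal. Set $\tau_0\leftarrow t$.
> - **1.2** Compute the lists, prices and substitutes.
> - **1.3** Independently of earlier rounds, draw at most one level, where $j\in\{1,\dots,D\}$ has probability $b^{-j}$. If no level is drawn, go to the next round.
> - **1.4** (*Merge.*) Simultaneously replace each record $\omega=(w,p)$ by $(w',p')$, where $w'$ is the string of its $j$-substitute. Obtain $p'$ by adding $\lambda_j(\omega)$ to each of $p_0,\dots,p_j$ and then lowering entry $j-1$ to the value of entry $j$. Set $\tau_j\leftarrow\tau_{j-1}$.
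>
> **2.** Return the strings of the records.

**Fig. 1.** Algorithm SEARCH.

Both steps keep the strings legal and keep the profiles and markers non-increasing in their index.

If level $j$ is drawn in round $t$, let $\Delta_t=t-\tau_j$, measured before the marker moves. Otherwise let $\Delta_t=0$. The merge preserves the key of each string and changes at most its last $\Delta_t$ symbols.

A *trace* follows one record through the algorithm, starting with the initial record. In Step 1.1 it moves to one of the records created from its current record. This choice may be any function of the draws in earlier rounds. In Step 1.4 it moves to the replacement of its record. A round is *idle* for the trace if its record has $p_0>L$ at the start of the round, so that only a blank can be appended.

The first lemma shows that the prices of a record on the different levels share one budget.

**Lemma 1.** *In Step 1.2, every record $\omega=(w,p)$ satisfies*

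$$\sum_{j=1}^D\lambda_j(\omega)\le K+\frac{p_0}{6b}.$$

*Proof.* Let $A_j(x)$ be the total $a_{j,x}$-weight of $Z_j(x)$. A profile is determined by the $D+1$ nonnegative integers $p_0-p_1,\dots,p_{D-1}-p_D,p_D$, whose sum is $p_0$. Summing over all keys and profiles gives

$$A_D(x)\le m(1-\beta)^{-(D+1)}=m(32b+1)^{D+1}.\tag{1}$$

Let $j\ge1$, and let $y$ be a child of a $j$-prefix $x$. The weights newly covered by the successive greedy steps at $x$ do not increase, so step $i$ covers weight at most $A_j(x)/i$. The types $z\in Z_{j-1}(y)$ with $i_{j,x}(z)\ge i$ are all uncovered before step $i$. If there are any, then $y$ is a candidate at that step. Their total weight is therefore at most $A_j(x)/i$. Taking $i=4^\ell$, we obtain

$$A_{j-1}(y)\le\sum_{\ell\ge0}2^\ell\,\frac{A_j(x)}{4^\ell}=2A_j(x).\tag{2}$$

Now let $z$ be the type of $\omega$, and write $\ell_j=\ell_{j,x}(z)$ for its $j$-prefix $x$. The $0$-prefix of $\omega$ is $w$. By (1) and (2),

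$$\beta^{p_0}\,2^{\ell_1+\dots+\ell_D}=a_{0,w}(z)\le A_0(w)\le 2^Dm(32b+1)^{D+1}.$$

Taking logarithms gives

$$\sum_{j=1}^D\lambda_j(\omega)=3D+3\sum_{j=1}^D\ell_j\le K+3p_0\log(1/\beta).$$

Finally, $3\log(1/\beta)\le 3/(32b\ln2)<1/(6b)$. ■

The next lemma justifies reading $p_j$ as the length of a name.

**Lemma 2.** *After every step, for each $0\le h\le D$ and each integer $q$, the records with $p_h\le q$ have at most $2^q$ distinct $h$-prefixes.*

*Proof.* For $q<0$ there are no such records, and the statement holds at the start.

An extension changes neither the $h$-prefix nor $p_h$ when $h\ge1$. For $h=0$, a new record with $p'_0\le q$ comes from an old one with $p_0\le q-\mu$ by appending one of at most $m\le2^\mu$ symbols. So extensions preserve the statement.

Consider a merge on level $j$. If $h\notin\{j-1,j\}$, the $h$-prefix of a new record $(w',p')$ is that of the substitute $(w',p)$. The substitute is an old record, and $p_h\le p'_h$. Hence the bound for $h$ is preserved.

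Let $h\in\{j-1,j\}$, and consider the replacement of a record with type $z$ and $j$-prefix $x$. After the marker moves, the new $h$-prefix is entry number $i_{j,x}(z)$ in the list of $x$. Also $p'_h=p_j+3\ell+3$, where $\ell=\ell_{j,x}(z)$.

Suppose that $p'_h\le q$, and fix $\ell$. Then $p_j\le q-3\ell-3$, so there are at most $2^{q-3\ell-3}$ possibilities for $x$. There are fewer than $4^{\ell+1}$ possibilities for the position in its list. The number of new $h$-prefixes with $p'_h\le q$ is thus at most

$$\sum_{\ell\ge0}2^{q-3\ell-3}\,4^{\ell+1}=2^q.\qquad■$$

**Lemma 3.** $\mathbb E\sum_{t=1}^N\Delta_t\le2DN$.

*Proof.* Let $g_j(t)$ be the expectation of $t-\tau_j$ just after Step 1.1 of round $t$. Then $g_0(t)=0$. For $j\ge1$ we have $g_j(1)=1$ and

$$g_j(t+1)=1+(1-b^{-j})\,g_j(t)+b^{-j}\,g_{j-1}(t).$$

Put $G_0=0$ and $G_j=b+b^2+\dots+b^j$. Since $G_j-G_{j-1}=b^j$, we have

$$1+(1-b^{-j})G_j+b^{-j}G_{j-1}=G_j.$$

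Induction on $t$ gives $g_j(t)\le G_j\le2b^j$. The draw in round $t$ is independent of the markers before it, so $\mathbb E\Delta_t=\sum_{j=1}^Db^{-j}g_j(t)\le2D$. ■

**Lemma 4.** *For every trace, the expected number of idle rounds is at most $N/8$.*

*Proof.* Let $p^t$ and $\lambda^t_j$ be the profile and the prices of the trace's record in Step 1.2 of round $t$. They are determined before the draw of that round. Put

$$S=\mathbb E\sum_{t=1}^Np_0^t,\qquad \Lambda=\mathbb E\sum_{t=1}^N\sum_{j=1}^D\lambda_j^t.$$

Both are finite, since the probability space is finite. By Lemma 1,

$$\Lambda\le KN+\frac S{6b}.\tag{3}$$

We follow the potential $\Psi=\sum_{h=0}^Db^{h+1}p_h$ along the trace. An extension raises it by $b\mu$. A merge on level $j$ in round $t$ changes it by

$$\lambda_j^t\sum_{h=0}^jb^{h+1}-b^j(p_{j-1}^t-p_j^t)\ \le\ b^j\Big(2b\lambda_j^t-(p_{j-1}^t-p_j^t)\Big).$$

This merge has conditional probability $b^{-j}$. When we sum over $j$, the differences telescope. So the conditional expected change of $\Psi$ in Steps 1.3 and 1.4 is at most

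$$2b\sum_{j=1}^D\lambda_j^t-(p_0^t-p_D^t).$$

The potential starts at $0$ and is never negative. Therefore

$$\mathbb E\sum_{t=1}^N(p_0^t-p_D^t)\le b\mu N+2b\Lambda.\tag{4}$$

The entry $p_D$ changes only in merges on level $D$, where it grows by the price on that level. Hence $\mathbb E\,p_D^t\le b^{-D}\Lambda\le\Lambda/N$ for every $t$. Combining this with (4) and (3), we get

$$S\le b\mu N+3b\Lambda\le b\mu N+3bKN+S/2.$$

Since $\mu\le K$, it follows that $S\le8bKN$. Every idle round has $p_0^t>L=64bK$, so the expected number of idle rounds is at most $S/L\le N/8$. ■

**Theorem 1.** *SEARCH runs in time $(mNb)^{O(b)}$ for every outcome of its draws, counting a legality test or a key evaluation as one operation. For every trace, with probability at least $1/2$, at most $N/2$ rounds are idle and $\sum_t\Delta_t\le8DN$.*

*Proof.* By Lemmas 3 and 4 and Markov's inequality, each of the two bounds fails with probability at most $1/4$.

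For the running time, consider the records with $p_0\le L$. They have at most $2^L$ strings by Lemma 2, and at most $\binom{L+D+1}{D+1}\le2^{L+D+1}$ profiles. Only these records can have more than one successor in an extension, and a merge does not increase the number of records. So this number never exceeds

$$M=1+Nm\,2^{2L+D+1}.$$

Since $D\log b\le\log(Nb)$, we have $L=O(b\log(mNb))$ and $M=(mNb)^{O(b)}$.

A list has at most $M$ entries, so a round raises each profile entry by $O(\mu+\log M)$. The weights are therefore rationals whose bit length is polynomial in $N$ and $\log M$. Every step takes time polynomial in $M$. ■

## 3 The Polymatroid Steiner Tree Problem

Let $d$ be the shortest-path metric of $G$. For $X\subseteq V$, the residual rank $r_X(A)=r(X\cup A)-r(X)$ is again non-decreasing and submodular. As in [5] and [1], we repeatedly buy a short walk that gains a fixed fraction of the missing rank.

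Fix $X$ and a number $\gamma>0$. For a word $w=v_1\dots v_q$ over $V$, in which vertices may repeat, let $P_i=\{v_1,\dots,v_i\}$ and $P_0=\emptyset$. Call $w$ *funded* if $r_X(P_i)\ge i\gamma$ for all $i\le q$. Following [1, Section 3.3], define for $Y\subseteq V$

$$R_w(Y)=\min_{0\le i\le q}\big(r_X(Y\cup P_i)-i\gamma\big).$$

For the empty word this is $r_X(Y)$, and for every word $R_w(\emptyset)\le0$. We apply these notions to strings by erasing the blanks. The next lemma is essentially from [1]. We include its proof for completeness.

**Lemma 5.**

(a) *If $w'$ is obtained from $w$ by deleting a possibly empty suffix and then appending at most $h$ letters, then $R_{w'}(Y)\ge R_w(Y)-h\gamma$.*

(b) *If $w$ is funded and $wy$ is not, then $R_w(Y\setminus\{y\})\ge R_w(Y)-\gamma$.*

*Proof.* (a) Deleting a suffix removes terms from the minimum. By monotonicity, each new term is at least the last retained term minus $h\gamma$.

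(b) Let $w$ have $q$ letters, and put $Y'=Y\setminus\{y\}$. For each $i\le q$, submodularity and monotonicity give

$$r_X(Y'\cup P_i)+r_X(P_q\cup\{y\})\ \ge\ r_X(Y\cup P_q)+r_X(P_i)\ \ge\ R_w(Y)+q\gamma+i\gamma.$$

Since $w$ is funded and $wy$ is not, $r_X(P_q\cup\{y\})<(q+1)\gamma$. Thus $r_X(Y'\cup P_i)-i\gamma>R_w(Y)-\gamma$ for every $i$. ■

Figure 2 shows how SEARCH is used to find one walk. Its parameter $\sigma$ is a guess for $s$.

> **Input:** A vertex $v_0$, an integer $1\le\sigma\le n$, a budget $B>0$, and a set $X$ with $r(X)<k$
> **Output:** A walk starting at $v_0$, or failure
>
> **1.** Set $W=k-r(X)$, $N=2\sigma$, $D=\lceil\log_bN\rceil$ and $\gamma=W/(20D\sigma)$.
>
> **2.** Define the *toll* of a word $v_1\dots v_q$ as $\sum_{i=1}^q\lceil\sigma\,d(v_{i-1},v_i)/B\rceil$. A word of length at most $N$ is legal if it is funded and its toll is at most $2\sigma$. Its key is $(v_q,\text{toll},q)$.
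>
> **3.** Run SEARCH with $\Sigma=V$ and $m=n(2\sigma+1)^2$.
>
> **4.** If some output string has at least $\sigma$ letters, return the walk that starts at $v_0$ and visits these letters in order along shortest paths. Otherwise fail.

**Fig. 2.** Algorithm WALK$(v_0,\sigma,B,X)$.

**Lemma 6.** *Every walk returned by WALK has cost at most $2B$, and its vertices have residual rank at least $W/(20D)$. If there are distinct vertices $y_1,\dots,y_\sigma$ with*

$$r(\{y_1,\dots,y_\sigma\})=k\qquad\text{and}\qquad d(v_0,y_1)+\sum_{i=2}^\sigma d(y_{i-1},y_i)\le B,$$

*then WALK returns a walk with probability at least $1/2$.*

*Proof.* A toll of at most $2\sigma$ implies cost at most $2B$. A funded word with at least $\sigma$ letters has residual rank at least $\sigma\gamma=W/(20D)$. This proves the first statement.

For the second, we define a trace that carries a queue $Y$, initially $y_1,\dots,y_\sigma$. The trace is used only in the analysis. In an idle round it appends a blank. In any other round, with current string $w$, it removes the front vertex $y$ of the queue for as long as $wy$ is not funded. If the queue is then empty, it appends a blank. Otherwise it appends the front vertex, which stays in the queue.

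We check that this last move is legal. The new word is funded by construction, so only the toll needs attention. The letters appended by the trace, including the new one, form a sequence $y_{i_1},y_{i_2},\dots$ with $i_1\le i_2\le\cdots$. Merges preserve keys, so by induction the trace's word has the same last vertex, toll and number of letters as this sequence. By the triangle inequality, the sequence has length at most $B$ starting from $v_0$. At most $\sigma$ of its steps have positive length, and rounding adds less than one to the toll of each. Its toll is therefore at most $2\sigma$.

By Theorem 1, with probability at least $1/2$ there are at most $\sigma$ idle rounds and $\sum_t\Delta_t\le16D\sigma$. Assume that this happens, and follow the value $R_w(Y)$ along the trace. It starts at $r_X(\{y_1,\dots,y_\sigma\})=W$. By Lemma 5 it drops by at most

- $\gamma$ for each of the at most $\sigma$ removals from the queue,
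- $\gamma$ for each of the at most $2\sigma$ appended letters, and
- $\Delta_t\gamma$ for the merge of round $t$.

The total drop is at most $(3+16D)\sigma\gamma\le19W/20$. So $R_w(Y)$ stays positive, and the queue is never empty. The trace thus appends a letter in every round that is not idle. There are at least $\sigma$ such rounds, so its final string has at least $\sigma$ letters. ■

**Theorem 2.** *There is a randomized algorithm that, given an instance of PSP and an integer $b\ge2$, runs in time $n^{O(b)}$ and always returns a feasible tree. With probability at least $1-2^{-n}$, the tree has cost at most*

$$160\,\lceil\log_b2s\rceil\,(1+\ln k)\,\mathrm{OPT}\ \le\ 160\Big(2+\frac{\log s}{\log b}\Big)(1+\ln k)\,\mathrm{OPT}.$$

*Proof.* We may assume that $b\le2n$, since $\lceil\log_b2s\rceil=1$ for all $b\ge2n$. If a component of the spanning subgraph of zero-cost edges has rank $k$, we return a spanning tree of that component. Otherwise $\mathrm{OPT}>0$.

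We try every $v_0\in V$, every $\sigma\in\{1,\dots,n\}$, and every budget $B=2^ic(e)$ with $c(e)>0$ and $1\le i\le\lceil\log n\rceil+1$. Each trial starts with $X=\{v_0\}$. While $r(X)<k$, it calls WALK$(v_0,\sigma,B,X)$ independently up to $2n$ times. If all these calls fail, the trial is abandoned. Otherwise it buys the first walk returned and adds its vertices to $X$.

All walks of a trial start at $v_0$, so a completed trial yields a connected subgraph of rank $k$. We take a spanning tree of this subgraph. The output is the cheapest tree found, or a spanning tree of $G$ if all trials are abandoned.

Each purchase raises $r(X)$ and so adds a vertex to $X$. Hence a trial has at most $n$ iterations, and there are polynomially many calls in all. In each call $m$, $N$ and $b$ are $n^{O(1)}$. Theorem 1 gives the running time.

To bound the cost, fix an optimal tree containing $s$ vertices of joint rank $k$, and let $v_0$ be any of its vertices. If $e$ is its most expensive edge, then $c(e)\le\mathrm{OPT}\le n\,c(e)$. So some trial uses this $v_0$, the value $\sigma=s$, and a budget with $2\,\mathrm{OPT}\le B\le4\,\mathrm{OPT}$.

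List the $s$ vertices in the order of a depth-first traversal from $v_0$. They satisfy the hypothesis of Lemma 6 for every $X$. This trial is therefore abandoned with probability at most $n\,4^{-n}\le2^{-n}$.

Suppose that it is completed with $q$ purchases, and let $D=\lceil\log_b2s\rceil$. Each purchase multiplies the missing rank by at most $1-1/(20D)$. Before the last purchase the missing rank is at least $1$, so

$$1\le k\,e^{-(q-1)/(20D)},\qquad\text{that is,}\qquad q\le1+20D\ln k.$$

Each walk costs at most $2B\le8\,\mathrm{OPT}$. The total cost is at most $8(1+20D\ln k)\,\mathrm{OPT}\le160D(1+\ln k)\,\mathrm{OPT}$. Finally, $D\le1+\log_b2+\log_bs\le2+\log s/\log b$. ■

**Corollary 1.** *Fix $0<\epsilon\le1$. For $k\ge4$, PSP has randomized algorithms that achieve the following ratios with probability at least $1-2^{-n}$:*

(i) *ratio $(320+\epsilon\log s)(1+\ln k)\le\epsilon\log^2k+O(\log k)$ in polynomial time;*

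(ii) *ratio $o(\log^2k)$ in time $n^{O(b(k))}$, for any efficiently computable integer function $b(k)\ge2$ that tends to infinity;*

(iii) *ratio $O\big(\log^2k/(\epsilon\log\log k)\big)$ in time $n^{O(\log^\epsilon k)}$;*

(iv) *ratio $O\Big(\big(1+\frac{\log s}{\log(2+\log k/\log n)}\big)\log k\Big)$ in time $(nk)^{O(1)}$.*

*Proof.* Apply Theorem 2 and $s\le k$. In the four cases take $b=2^{\lceil160/\epsilon\rceil}$, $b=b(k)$, $b=\lceil\log^\epsilon k\rceil$ and $b=2+\lceil\log k/\log n\rceil$, respectively. ■

For group Steiner trees with $k$ explicitly listed groups, the time in (iv) is polynomial in the input size. If $\log k\ge\log^{1+\epsilon}n$, the ratio in (iv) is $O(\log n\log k/(\epsilon\log\log n))$, compared with $O(\log n\log k)$ in [1] and [9].

## 4 Conclusion

For the undirected Polymatroid Steiner Problem, the ratio of the recursive greedy algorithm with arity $b$ can be achieved, up to an absolute constant, in randomized time $n^{O(b)}$. This makes the coefficient of $\log^2k$ arbitrarily small in polynomial time. It also removes a factor $\log k$ from the exponent needed for ratio $O(\log^2k/\log\log k)$.

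Two questions remain. We do not know whether a single polynomial-time algorithm can achieve ratio $o(\log^2k)$ on all instances. We also do not know how to derandomize SEARCH within the same time bound, because Lemma 4 needs each level to be drawn after the trace has chosen its letter.
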